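# Selecting Operator Queries Without the Single-Query Assumption

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An agent that is unsure of its rewards can often obtain them, at a price, from a human operator. Expected Myopic Gain (EMG) selects each query as though it were the last, so it overlooks information that is valuable only in combination. This paper determines how closely an efficient agent can approach an optimal adaptive sequence of queries. For independent normal priors, we give a rule whose query cost plus regret is within a factor $\tilde O(\sqrt k)$ of the best adaptive strategy that makes at most $k$ queries. The guarantee holds in every Markov Decision Process (MDP), and it does not otherwise depend on the number of states, actions or unknown rewards. Under a standard complexity assumption, the exponent $1/2$ cannot be lowered. Under the same assumption, no guarantee polynomial in $k$ is possible for discrete priors, or against strategies that query while acting.

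## 2 Background and Related Work

We work in the unknown-reward setting of [1], which builds on [2], and assume the following.

A) The MDP is finite and either discounted or acyclic. Its transitions and start state are known.

B) There are $n$ unknown rewards $r_1,\dots,r_n$, which are independent with known priors. All other rewards are known.

C) A query reveals one $r_i$ exactly and costs $C>0$.

D) Querying is *offline*: the agent asks its questions, each depending on the earlier answers, and then commits to a policy.

As [1] notes, EMG is optimal when querying is offline and at most one query is made. We remove the second restriction in section 3 and examine the first in section 4.3.

### 2.1 Preliminary Work Summary

#### 2.1.1 Policy Calculation

Let $X_i=r_i-E[r_i]$. When $X=x$, a deterministic policy $\pi$ has start-state value

$$V^\pi(x)=b^\pi+d^\pi\cdot x, \qquad (2.1)$$

where $d_i^\pi$ is the expected discounted number of times that it collects $r_i$. Put $F(x)=\max_\pi V^\pi(x)$, a convex function. A *planner* returns an optimal policy $\pi(x)$ and the vector $d(x)=d^{\pi(x)}$.

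Write $x_S$ for $x$ with all coordinates outside $S$ set to zero. An agent that has queried the set $S$ does best by following $\pi(X_S)$, which is the mean policy of [1].

#### 2.1.2 Query Evaluation

A *strategy* $\sigma$ is an adaptive, possibly randomized, procedure for querying and stopping. If $Q$ is the set it queries, define

$$\mathrm{cost}(\sigma)=C\,E|Q|,\qquad \mathrm{regret}(\sigma)=EF(X)-EF(X_Q).$$

Their sum is $\mathrm{risk}(\sigma)$. Minimizing risk is the same as maximizing expected return net of query costs. For $k\ge1$, let $\mathrm{OPT}_k$ be the infimum of the risk over strategies that never make more than $k$ queries. Thus $\mathrm{OPT}_n$ is the unrestricted optimum.

Independence has two consequences that we use throughout. Given the transcript of a strategy, the unqueried coordinates keep their priors. Also, the event $i\in Q$ is independent of $X_i$.

The scale of the problem enters through any known bound

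$$W\ \ge\ E\max_\pi d^\pi\cdot X. \qquad (2.2)$$

With discount $\gamma$ and normal priors of standard deviation at most $s$, one may take $W=s\sqrt{2\ln(n+1)}/(1-\gamma)$. By Jensen's inequality, (2.2) also holds with any $X_U$ in place of $X$. The notation $\tilde O$ hides only logarithms of $W/C$.

#### 2.1.3 Guarantees for Several Queries

The value of information need not have diminishing returns [3], and optimizing it is hard in general graphical models [4]. The known guarantees closest to ours are these.

- Wang and Powell [5] analyze the myopic rule under the assumption of submodularity.
- Submodular surrogates [6, 7] work with an explicit list of hypotheses. Their ratios grow with $\log(1/p_{\min})$, where $p_{\min}$ is the smallest prior probability. For $n$ independent discrete unknowns, the list is exponentially long and this logarithm is $\Omega(n)$.
- Singla [8] treats combinatorial problems that have suitable greedy algorithms, where an item must be queried before it is used.
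- Blanc, Lange and Tan [9] evaluate Boolean functions by querying influential variables. Their ratio grows with the total influence, and is $O(\sqrt n)$ for monotone functions at constant error.

We know of no earlier efficient rule for general MDPs whose approximation ratio is bounded in terms of $k$ and $\log(W/C)$ alone.

Several ideas below are borrowed. Planning in sampled models goes back to Thompson [10]. Lemma 3.1 plays the role that the inequality of [11] plays in [9]. The charging argument in Lemma 3.3 is in the style of Pitt [12], and the hashing in Lemma 4.1 adapts an idea of Marx [13].

We also use two standard facts [14]. If $f$ is a $\lambda$-Lipschitz function of a standard normal vector, then

$$\operatorname{Var}f\le\lambda^2,\qquad Ee^{t(f-Ef)}\le e^{t^2\lambda^2/2}. \qquad (2.3)$$

We write $u^+=\max(u,0)$, and $\kappa\approx0.399$ for $E[w^+]$ when $w$ is standard normal.

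## 3 Querying by Shrunken Covariance

Our main result is the following.

**Theorem 3.1:** Assume A–D with normal priors. Let $k\ge1$ and

$$\ell=2\ln(3+3W/C),\qquad \Lambda=\sqrt{k\ell}+\ell.$$

With $\eta=1/(12\Lambda)$, the rule in figure 3.1 makes $O(n+n^5W^2/C^2)$ planner calls and satisfies

$$\mathrm{risk}\ \le\ 150\,\Lambda\cdot\mathrm{OPT}_k. \qquad (3.1)$$

The rule may make more than $k$ queries, and it pays for all of them. For example, suppose that some $k$-query strategy has regret at most $\varepsilon$. Taking $C=\varepsilon/k$, the rule reaches regret $\tilde O(\sqrt k)\,\varepsilon$ with $\tilde O(k^{3/2})$ queries in expectation.

The proof uses the MDP only through (2.1). It therefore applies equally to shortest paths, matchings and any other finite decision problem that is linear in the unknowns and has a planner.

### 3.1 Introducing the rule

A *history* $(S,x)$ consists of the queried set and the vector $x=X_S$ of centered answers. Let $X'$ be a fresh sample from the prior. The regret of stopping at this history is

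$$J(S,x)=EF(x+X'_{S^c})-F(x).$$

Since $F$ is convex and $F(x+y)\le F(x)+\max_\pi d^\pi\cdot y$, we have $0\le J\le W$.

The rule simulates a world that is slightly less uncertain than the real one. Define

$$Y=x+(1-\eta)X'_{S^c},\qquad m_i=E[X_i'\,d_i(Y)]\quad(i\notin S),\qquad T=\sum_{i\notin S}m_i. \qquad (3.2)$$

The *score* $m_i$ is the covariance between a reward and the optimal policy's use of it. By (2.2), $T\le W$.

Scores can be read in terms of the threshold points of [1]. Optimality gives $(d(y)-d(y'))\cdot(y-y')\ge0$. So with the other coordinates fixed, $d_i$ is a nondecreasing step function of $y_i$, with jumps $\Delta_j$ at threshold points $t_j$. Hence $m_i$ is the average, over the other coordinates, of

$$\sum_j\Delta_j\,E\big[X'_i\,\mathbf 1\{(1-\eta)X'_i>t_j\}\big].$$

In particular, $m_i\ge0$. EMG sees only the threshold points of the mean MDP, whereas the score sees those of sampled MDPs. We never need to list or count them.

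```
function query_and_plan(η) returns policy:
  M ← ⌈(12 n² W / C)²⌉;  S ← ∅;  x ← 0
  // initial test
  Ĵ ← average of F(X') − V^{π(0)}(X') over M prior samples X'
  if Ĵ ≤ C return π(0)
  loop:
    draw M fresh samples X', each giving a vector Y as in (3.2)
    for each i not in S:
      m̂_i ← max(0, average of X'_i · (d_i(Y) − d_i(x)))
    T̂ ← sum of the m̂_i
    choose one outcome:
      with probability C/(C + T̂):    return π(x)
      with probability m̂_i/(C + T̂):  query i, and update S and x
```

Figure 3.1: The query rule. In each round, the odds of querying $i$ rather than stopping are $\hat m_i$ to $C$.

To see the purpose of shrinking, consider $F(x)=\max(\kappa,\frac1n\sum_i x_i^+)$ with standard normal priors. Asking nothing has regret $O(n^{-1/2})$. With $\eta=0$, however, the total score tends to $\kappa/2$, which greatly overstates what is at stake.

We prove Theorem 3.1 through three lemmas, one in each of the next three subsections.

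### 3.2 The scores point to queries that a good strategy makes

Fix a history $(S,x)$ and a strategy $\sigma$. Run $\sigma$ from its beginning in one of two worlds. In the *true world*, with law $P$, its answers come from $x+X'_{S^c}$. In the *shrunken world*, with law $\tilde P$, they come from $Y$.

Let $Q$ be the set it queries. Let $z$ hold the values of the coordinates in $S\cup Q$, with zeros elsewhere. Define

$$p_i=P(i\in Q),\qquad \rho=E_P\,J(S\cup Q,z),$$

and define $\tilde p_i$ and $\tilde\rho$ in the same way under $\tilde P$.

**Lemma 3.1:** For any independent priors with finite means,

$$EF(Y)-F(x)\le T, \qquad (3.3)$$

$$\eta T\le\sum_{i\notin S}m_i\tilde p_i+\tilde\rho. \qquad (3.4)$$

**Proof:** Let $\beta=E\,V^{\pi(Y)}(x)$, so that $\beta\le F(x)$. By (2.1) and (3.2),

$$EF(Y)=\beta+(1-\eta)T,$$

which gives (3.3).

For (3.4), take $(Q,z)$ from the shrunken world. Let $X''$ be another independent prior sample, and set

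$$Y''=x+(1-\eta)X''_{S^c},\qquad Z=z+X''_{(S\cup Q)^c}.$$

By the definition of $\tilde\rho$, we have $EF(Z)=EF(z)+\tilde\rho$. Since $z$ is the conditional mean of $Y$ given the transcript, Jensen's inequality gives

$$EF(Z)\le EF(Y)+\tilde\rho=\beta+(1-\eta)T+\tilde\rho.$$

On the other hand, $F(Z)$ is at least the value of the policy $\pi(Y'')$ at $Z$. That value is

$$V^{\pi(Y'')}(x)+\sum_{i\notin S}d_i(Y'')\,Y_i\mathbf 1\{i\in Q\}+\sum_{i\notin S}d_i(Y'')\,X_i''\mathbf 1\{i\notin Q\}.$$

The sample $X''$ is independent of $(Y,Q)$, and $E[Y_i\mathbf 1\{i\in Q\}]=0$. So the three terms have expectations $\beta$, $0$ and $\sum_i m_i(1-\tilde p_i)$. Comparing the two bounds on $EF(Z)$ proves (3.4). ∎

### 3.3 A strategy with k queries barely notices the shrinking

Lemma 3.1 describes $\sigma$ in the shrunken world. The two worlds may be far apart as distributions on $\mathbb R^n$, but $\sigma$ sees only $k$ coordinates. This is the source of the square root.

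**Lemma 3.2:** Suppose that the priors are normal, $\eta=1/(12\Lambda)$, and $\sigma$ makes at most $k$ queries. Then at every history,

$$\eta T\le2\sum_{i\notin S}m_ip_i+2\rho+C/4, \qquad (3.5)$$

$$J(S,x)\le2T+\rho+C. \qquad (3.6)$$

**Proof:** Let $L=d\tilde P/dP$ be the likelihood ratio of the transcript of $\sigma$. We first show that

$$\tilde P(L>2)\le e^{-\ell},\qquad P(L<1/2)\le e^{-\ell}. \qquad (3.7)$$

In either world, divide each answer outside $S$ by its standard deviation in that world. This gives at most $k$ variables $w_j$, each standard normal given the past.

For $|t|\le1/4$ we have $\ln Ee^{t(w_j^2-1)}=-t-\frac12\ln(1-2t)\le2t^2$. Hence $\exp\sum_j\big(t(w_j^2-1)-2t^2\big)$ is a supermartingale. Take $|t|=\min(1/4,\sqrt{\ell/k})$. By optional stopping and Markov's inequality, each of the two sums $\pm\sum_j(w_j^2-1)$ exceeds

$$\ell/|t|+2|t|k\ \le\ 4\Lambda$$

with probability at most $e^{-\ell}$.

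Put $a=1-(1-\eta)^2$ and $a'=(1-\eta)^{-2}-1$. Both are at most $3\eta$. In the shrunken world,

$$\ln L=\tfrac12\sum_j\big(-\ln(1-a)-aw_j^2\big)\le\tfrac12ka^2+\tfrac a2\sum_j(1-w_j^2).$$

In the true world,

$$-\ln L=\tfrac12\sum_j\big(a'w_j^2-\ln(1+a')\big)\le\tfrac12ka'^2+\tfrac{a'}2\sum_j(w_j^2-1).$$

In each case, outside an event of probability $e^{-\ell}$, the right side is at most $\frac92k\eta^2+6\eta\Lambda\le\frac1{32}+\frac12<\ln2$. This proves (3.7).

It follows that $\tilde p_i\le2p_i+e^{-\ell}$ and $\tilde\rho\le2\rho+We^{-\ell}$. Substituting in (3.4), and using $T\le W$ and $2We^{-\ell}\le C/4$, gives (3.5).

For (3.6), let $G=F-V^{\pi(x)}$, which is convex and nonnegative. We need a bound on its second moment. We have

$$G(x+X'_{S^c})\le D:=\max_\pi\,(d^\pi-d(x))\cdot X'_{S^c},\qquad ED\le W.$$

Let $\lambda$ be the largest standard deviation of the linear forms in this maximum. Then $D$ is $\lambda$-Lipschitz in the standardized coordinates. One of the forms is zero, so $ED\ge\kappa\lambda$. By (2.3),

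$$E\,G(x+X'_{S^c})^2\le ED^2\le(1+\kappa^{-2})W^2\le9W^2. \qquad (3.8)$$

Jensen's inequality then gives $E_PG(z)^2\le9W^2$.

In both worlds $z$ has mean $x$. Therefore $J(S,x)=\rho+E_PG(z)$, and $E_{\tilde P}G(z)\le EF(Y)-F(x)\le T$. Split $E_PG(z)$ according to whether $L\ge1/2$, and apply Cauchy–Schwarz to the second part:

$$E_PG(z)\le2E_{\tilde P}G(z)+3We^{-\ell/2}\le2T+C.$$

This proves (3.6). ∎

### 3.4 Random stopping balances cost against regret

For now, consider the loop of figure 3.1 without the initial test. A star denotes the value of a quantity in the round in which the loop stops.

**Lemma 3.3:** For every strategy $\sigma$,

$$E\hat T^*=\mathrm{cost}(\text{loop}),\qquad E\sum_i\hat m_i^*p_i^*\le\mathrm{cost}(\sigma),\qquad E\rho^*\le\mathrm{regret}(\sigma).$$

**Proof:** Run $\sigma$ and the loop on the same $X$ with independent random choices, and let $Q$ be the set queried by $\sigma$. Condition on everything the loop has seen and sampled just before it chooses an outcome in some round. For any weights $u_i\ge0$ determined by this information,

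$$\Pr(\text{stop})\sum_i\hat m_iu_i=C\sum_i\Pr(\text{query }i)\,u_i.$$

Sum this identity over the rounds and take expectations. The weights $u_i=1$ give the first claim.

Next take $u_i=p_i$. This is the conditional probability that $i\in Q$, and the loop's choice is conditionally independent of $Q$. So the right side sums to $C\,E|S^*\cap Q|\le\mathrm{cost}(\sigma)$.

Finally, $E\rho^*=EF(X)-EF(X_{S^*\cup Q})$. Imagine running $\sigma$ first and the loop second. Each new answer has conditional mean zero, so Jensen's inequality gives $EF(X_{S^*\cup Q})\ge EF(X_Q)$. This is the third claim. ∎

**Proof of Theorem 3.1:** Fix a strategy $\sigma$ with at most $k$ queries.

*Sampling error.* Let $R_i=\max_\pi d_i^\pi-\min_\pi d_i^\pi$. By (2.2), $R_i\,EX_i^+\le W$. For a normal or uniform prior, the standard deviation of $X_i$ is at most $3EX_i^+$. So each sample $X_i'(d_i(Y)-d_i(x))$ has mean $m_i\ge0$ and second moment at most $9W^2$. It follows that $E|\hat m_i-m_i|\le3W/\sqrt M$.

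Write $e=\sum_i|\hat m_i-m_i|$. At most $n$ rounds have an unqueried reward, so summing over all rounds gives

$$Ee^*\le3n^2W/\sqrt M\le C/4. \qquad (3.9)$$

*The loop.* By (3.5), $\eta\hat T\le2\sum_i\hat m_ip_i+2\rho+C/4+3e$. Taking expectations in the last round and applying Lemma 3.3 gives

$$\eta\cdot\mathrm{cost}(\text{loop})\le2\,\mathrm{risk}(\sigma)+C. \qquad (3.10)$$

In the same way, (3.6) gives

$$\mathrm{regret}(\text{loop})=EJ^*\le2\,\mathrm{cost}(\text{loop})+\mathrm{regret}(\sigma)+3C/2.$$

Together these yield $\mathrm{risk}(\text{loop})\le73\Lambda(\mathrm{risk}(\sigma)+C)$.

*The initial test.* Let $J_0=J(\emptyset,0)$ and $\mu=\min(C,J_0)$. Any strategy begins either by stopping or by querying, so $\mathrm{risk}(\sigma)\ge\mu$.

The estimate $\hat J$ is nonnegative and has mean $J_0$. By Markov's inequality, the loop is entered with probability at most $\mu/C$. This case contributes at most $73\Lambda(\mathrm{risk}(\sigma)+\mu)$ to the risk.

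Skipping the loop contributes $J_0\Pr(\hat J\le C)$. If $J_0\le2C$, this is at most $2\mu$. Otherwise, by Markov's inequality and (3.8), it is at most $2E|\hat J-J_0|\le6W/\sqrt M\le\mu$.

The total is at most $(146\Lambda+2)\,\mathrm{risk}(\sigma)$, which proves (3.1). The test and each of the at most $n+1$ rounds use $O(M)$ planner calls. ∎

### 3.5 The rule extends to uniform priors and noisy operators

For the uniform priors used in [1], we obtain a weaker guarantee that has an additive term.

**Theorem 3.2:** Assume A–D, with each reward uniform on an interval. Given $B\ge\mathrm{OPT}_k+C$, the loop with $\eta=\min(1/(2k),\sqrt{B/W})$ has risk at most $8kB+5\sqrt{BW}$.

**Proof:** Now $L\le(1-\eta)^{-k}\le2$ always. So (3.4) implies (3.5), and (3.10) follows as before.

Also $F(x+X'_{S^c})\le F(Y)+\eta\max_\pi d^\pi\cdot X'_{S^c}$, so (3.3) gives $J\le T+\eta W$. By Lemma 3.3 and (3.9), the risk is at most

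$$2\,\mathrm{cost}(\text{loop})+C/4+\eta W\le4B/\eta+\eta W.$$

Substituting $\eta$ completes the proof. ∎

Assumption C can also be relaxed.

**Theorem 3.3:** Suppose that the priors are normal, that queries may be repeated, and that each query of $i$ returns $r_i$ plus fresh centered normal noise with a known variance depending only on $i$. Then (3.1) can still be achieved with a number of planner calls polynomial in $n$, $k$ and $W/C$.

**Proof:** For $j\le k$, let $\xi_{ij}$ be the change in the posterior mean of $X_i$ caused by its $j$th answer. These are independent centered normal variables, with variances $v_{i1}\ge v_{i2}\ge\cdots$.

Consider the exact-query problem whose unknowns are the $\xi_{ij}$, where $\xi_{ij}$ has coefficient $d_i^\pi$. The bound $W$ remains valid by Jensen's inequality. Every noisy $k$-query strategy is a strategy for this problem, and its risk there is smaller by the constant

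$$\Delta=EF(X)-EF\big((\textstyle\sum_j\xi_{ij})_i\big)\ge0.$$

Conversely, we can simulate the rule for the exact problem. The successive posterior means of $X_i$ are the values of a Brownian motion at times $0,v_{i1},v_{i1}+v_{i2},\dots$, and $X_i$ is its value at time $\operatorname{Var}X_i$. The agent can fill in the path between observed times with Brownian bridges.

When the rule requests $\xi_{ij}$, query $i$ once more and return the next unused Brownian increment of duration $v_{ij}$. It is available because any $t$ of the $v_{ij}$ sum to at most the first $t$. The returned values have the correct conditional laws, and their sum is the conditional mean of $X_i$ given those values.

The simulation therefore preserves cost and expected return. Its true risk is at most $150\Lambda(\mathrm{OPT}_k-\Delta)+\Delta\le150\Lambda\,\mathrm{OPT}_k$. ∎

## 4 Comparing the rule with EMG and other efficient methods

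### 4.1 EMG has no such guarantee

Let one action pay $0$ and another pay $r_1+r_2-b$, where $r_1,r_2$ are standard normal and $b$ is large. Set $C=e^{-b^2/2}$.

A single query has expected gain $E(r_1-b)^+<C$, so EMG asks nothing. Its risk is $E(r_1+r_2-b)^+=e^{-b^2/4-O(\log b)}$, while asking both questions has risk $2C$. EMG thus loses a factor $e^{b^2/4-O(\log b)}$. By Theorem 3.1 with $k=2$ and $W=1$, the rule loses only $O(b^2)$.

### 4.2 The square root cannot be improved

Call a method *efficient* if, given the MDP, $k$, $C$ and $W$, it runs in time polynomial in the input size and $W/C$. As usual, it reads real answers to polynomially many bits.

In Multicolored Clique, a graph has $\nu$ vertices in $q\ge2$ colors, and we ask for a clique with one vertex of each color. This problem is W[1]-hard [15]. We assume the randomized form of FPT ≠ W[1]:

E) No bounded-error randomized algorithm solves Multicolored Clique in time $f(q)\nu^{O(1)}$ for a computable $f$.

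**Theorem 4.1:** Assume E, and fix constants $\delta,c>0$. No efficient method always has risk at most $\alpha\cdot\mathrm{OPT}_k$ in any of these cases:

1. normal priors, with $\alpha=O(k^{1/2-\delta}\ell^c)$;
2. priors uniform on $[-1,1]$, with $\alpha=O(k^{1-\delta}\ell^c)$;
3. priors uniform on $\{-1,0,1\}$, with $\alpha=O(k^c\ell^c)$.

This holds even for the acyclic MDPs of [1], with at most two actions and two successors per state.

**Proof:** We first build a reward-free MDP $\Gamma_g$ from the graph and an integer $g$. Take a family of $O(\nu^2)$ hash functions from the vertices to $\{1,\dots,g^2\}$ under which any two vertices collide with probability at most $g^{-2}$ [16]. The MDP proceeds as follows, with all chance moves uniform.

1. Chance picks a hash function $h$.
2. The agent names a hash value $t_i$ for every color $i$.
3. Chance picks two distinct colors $i,j$.
4. The agent either takes a default exit $\bot$ or picks an edge whose endpoints have colors $i,j$ and hash values $t_i,t_j$ respectively.
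5. If an edge was picked, chance picks one of its endpoints $v$, and the agent leaves by exit $v$.

Its size is $g^{2q}\nu^{O(1)}$. Replacing each many-way move by a binary tree leaves at most two actions and two successors per state.

**Lemma 4.1:** If there is a multicolored clique, some policy always exits in it. Otherwise, for every set $K$ of at most $g$ vertices, every policy exits outside $K$ with probability at least $\theta=1/(2q^2)$.

**Proof:** Given a clique, the agent names the hash values of its vertices and picks its edges.

Suppose there is no clique. With probability at least $1/2$, $h$ is injective on $K$. Each $t_i$ then identifies at most one vertex of color $i$ in $K$. If the agent answered every pair of colors with an edge inside $K$, these vertices would form a clique. So for some pair it picks $\bot$ or an edge with an endpoint outside $K$. That pair is drawn with probability at least $2/q^2$, and the exit is then outside $K$ with probability at least $1/2$. ∎

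We return to the theorem. Let $\varepsilon=1/\lceil\nu^{1/q}\rceil$. Exit $\bot$ pays $0$. Each exit $v$ leads to a *block* with $N$ terminal states, whose unknown rewards are $r_{v1},\dots,r_{vN}$.

In case 1, chance picks $j$ uniformly and the agent chooses between $r_{vj}$ and $0$. In cases 2 and 3, the agent chooses any $r_{vj}$ or $0$. The table gives the full-information value $Z_v$ of a block, a constant $a$, and our choice of $N$.

| Prior | $Z_v$ | $a$ | $N$ |
|---|---|---|---|
| standard normal | $\frac1N\sum_jr_{vj}^+$ | $\kappa$ | $\lceil2\varepsilon^{-2}\ln(\nu+1)\rceil$ |
| uniform on $[-1,1]$ | $\max_jr_{vj}^+$ | $1$ | $2/\varepsilon$ |
| uniform on $\{-1,0,1\}$ | $\max_jr_{vj}^+$ | $1$ | $\lceil\log_{3/2}(1/\varepsilon)\rceil$ |

Let $Z^*=\max_vZ_v$. In all three cases,

$$EZ_v\ge a-\varepsilon,\qquad E(Z^*-a)^+\le\varepsilon. \qquad (4.1)$$

In case 1, $Z_v$ has mean $a$ and is $N^{-1/2}$-Lipschitz, so (2.3) gives $E(Z^*-a)^+\le\sqrt{2\ln(\nu+1)/N}$. In cases 2 and 3, $Z^*\le1$, and $1-EZ_v$ is at most $2/(N+1)$ and $(2/3)^N$ respectively.

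Set $k=qN$, $C=\varepsilon/k$, $g=1/C$ and $W=\nu N$. Since $g=O(q\nu^{3/q}\log\nu)$, the MDP has size $f(q)\nu^{O(1)}$. Also $W/C=\nu^{O(1)}$, so $\ell=O(\log\nu)$.

Suppose that a method achieves ratio $\alpha$, and consider its net return

$$U=E\big[F(X_Q)-C|Q|\big]=EF(X)-\mathrm{risk}.$$

*If there is a clique,* querying its $k$ rewards costs $\varepsilon$ and earns at least $a-\varepsilon$. Moreover $a-\varepsilon\le EF(X)\le a+\varepsilon$. So $\mathrm{OPT}_k\le3\varepsilon$, and

$$U\ge a-\varepsilon-3\alpha\varepsilon.$$

*If there is no clique,* note that in the mean MDP an unqueried block has value $0$ and every block has value at most $Z^*$. When $|Q|\le g$, Lemma 4.1 therefore gives $F(X_Q)\le(1-\theta)Z^*$. When $|Q|>g$, the queries cost more than $1\ge a$. Either way, $F(X_Q)-C|Q|\le(1-\theta)a+(Z^*-a)^+$, so

$$U\le(1-\theta)a+\varepsilon.$$

In each of the three cases, our choice of $N$ makes $\alpha\varepsilon\to0$ as $\nu\to\infty$ with $q$ fixed. So once $\nu$ exceeds a computable function of $q$, the two bounds on $U$ differ by at least $\theta a/2$. Smaller graphs are solved by brute force.

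We estimate $U$ by running the method on sampled rewards and computing $F(X_Q)$ by backward induction. The variance of one run is $\nu^{O(1)}$, so polynomially many runs distinguish the two situations. This contradicts E. ∎

### 4.3 The offline assumption cannot be removed

An *online* strategy may query at any time during the episode. Its risk is $EF(X)$, minus its expected return, plus its expected query cost.

**Theorem 4.2:** Assume E, and fix a computable $f$ and a constant $c$. Even for acyclic MDPs with normal priors, no efficient online method always comes within a factor $f(k)\ell^c$ of the best online strategy with at most $k$ queries.

**Proof:** Let $g=\lceil\nu^{1/q}\rceil$, $p=1/(2\nu g)$, $C=p/3$, $k=q+1$ and $W=\nu$. Give each vertex $v$ one terminal state with a standard normal reward $r_v$. Chain together $g$ copies of $\Gamma_g$ as follows.

At exit $v$, the agent accepts or declines $r_v$. At exit $\bot$, it receives the known reward $-C$. Chance then selects each vertex $u$ with probability $p$, and otherwise selects none.

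- If $u$ is the exit just taken, the episode ends with $r_u$ if it was accepted, and with $0$ if it was declined.
- If $u$ is any other vertex, the agent is shown $u$ and ends the episode with its choice of $r_u$ or $0$.
- If no vertex is selected, the next copy begins. After the last copy, the episode ends.

Each copy is reached with probability at least $1-g\nu p=1/2$. Define

$$\Phi=\sum_{t=0}^{g-1}(1-\nu p)^t\,p\sum_ur_u^+.$$

Call $E\Phi-E[\text{return}]+\mathrm{cost}$ the *shortfall* of a strategy. It equals the query cost plus the expected sum of three kinds of nonnegative loss:

- $C$ at each exit $\bot$;
- $p(r_v^+-r_v\mathbf 1\{\text{accept}\})$ at each exit $v$;
- $r_u^+-r_u\mathbf 1\{\text{take }r_u\}$ when $u$ is shown.

*If there is a clique,* then $F(X)=\Phi$, so shortfall equals risk. The agent can query the clique, always exit in it, and query $r_u$ if it is shown $u$. This uses at most $k$ queries and incurs no loss. The method's shortfall is therefore at most $f(k)\ell^ckC$.

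*If there is no clique,* consider a copy that begins with at most $g$ rewards known. Apply Lemma 4.1 to the agent's behavior up to its next query. With probability at least $\theta$, the agent queries during this copy, exits at $\bot$, or accepts or declines an unknown reward. The last of these loses $p\kappa\ge C$ in expectation, so each of the three costs at least $C$.

If more than $g$ queries are made with probability at least $1/4$, the cost is at least $Cg/4$. Otherwise, each copy begins with at most $g$ rewards known with probability at least $1/4$. In both cases the shortfall is at least $\theta Cg/4$.

Since $\ell=O(\log\nu)$ and $g\ge\nu^{1/q}$, the two bounds differ by at least $C$ once $\nu$ exceeds a computable function of $q$. The value $E\Phi$ is explicit and $1/C$ is polynomial in $\nu$. Simulation therefore decides Multicolored Clique as before, contradicting E. ∎

## 5 Conclusion

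EMG rests on two assumptions: that there is one query, and that it is made offline. For normal priors, the first can be dropped in every MDP at a price of $\tilde O(\sqrt k)$, using only prior samples and the planner that EMG already needs. Under assumption E, that exponent is optimal, and the offline assumption cannot be dropped at any price of the form $f(k)\ell^c$.

The choice of prior also matters. Replacing normal rewards by three equally likely values, as in the example domain of [1], rules out every guarantee polynomial in $k$ and $\ell$.

## 6 Future Work

For continuous uniform priors our results do not fully match. Theorem 3.2 has an additive term $\sqrt{BW}$, and we do not know whether a purely multiplicative $\tilde O(k)$ guarantee is possible.

For normal priors, it is open whether regret $\tilde O(\sqrt k)\,\varepsilon$ can be reached with $\tilde O(k)$ queries rather than $\tilde O(k^{3/2})$. Finally, the constants and sample sizes here were chosen to keep the proofs short, and the rule has not been tested empirically.
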